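\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\Fr}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\RSC}{\kappa_{\mathrm{RSC}}}
\newcommand{\RSS}{\kappa_{\mathrm{RSS}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Group Lasso Error Bounds for High-Dimensional Linear Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Lu and Li (2023) bound the estimation and prediction errors of a rank-constrained group Lasso for vector autoregressions of infinite order. This paper derives both bounds from a single concentration inequality for linear filters. The proof needs no martingale inequality, no covering of low-rank matrices and no infinite union bound. The rates and the sample size condition are the original ones. The probability level stated in the original theorem, which exceeds the level reached by its proof, is obtained for prediction in all cases, and for estimation whenever the rate is below a small constant. A Gaussian example shows that, without such a restriction, the stated level for estimation is false. It becomes valid in all cases once one explicit term is added to the failure probability.
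\end{abstract}

\section{Introduction}

A high-dimensional time series may depend on its distant past, and a natural model for it is the general linear process. This process and its vector autoregressive (VAR) form are
\begin{equation}\label{eq:model}
y_t=\varepsilon_t+\sum_{j=1}^\infty\Psi_j^*\varepsilon_{t-j}
\qquad\text{and}\qquad
y_t=\sum_{j=1}^\infty A_j^*y_{t-j}+\varepsilon_t,
\end{equation}
where $y_t,\varepsilon_t\in\mathbb R^N$. For fixed $N$, the classical approach is to fit a VAR whose order grows with the sample size (Lewis and Reinsel, 1985). For large $N$, Basu and Michailidis (2015) and Zheng and Raskutti (2019) study sparse VAR models of finite order, and Zheng (2022) studies a sparse parametric VAR$(\infty)$ model. Huang, Lu and Li (2023), referred to below as HLL, assume that the $A_j^*$'s share low-dimensional row and column spaces, and they select lags by a group Lasso penalty. Their main result, Theorem 2, bounds the errors of the resulting estimator.

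The proof of HLL, which is the only one known to us, rests on eight lemmas. It expands each sample moment into an infinite series with up to four indices, bounds the terms one at a time by a martingale inequality or the Hanson--Wright inequality, and gives each term its own failure probability. This is done separately for the noise, for the design and for two truncation terms.

The first contribution of this paper is to replace these calculations by one inequality. The innovations, the lagged predictors and the truncated remainder are all linear filters of $\{y_t\}$. The centered sample inner product of two filters is a bilinear form, and the Hanson--Wright inequality bounds it by a norm of the first filter times a norm of the second. Such a bound is uniform over linear spaces by the textbook net argument. The rank constraint then needs no separate treatment, since the two factors of a low-rank matrix range over linear spaces.

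The second contribution concerns the probability level. Let $T_0$ be the fitted order and $r$ the smaller of the two ranks. HLL state a failure probability of $Ce^{-rN-\log T_0}$, while their Lemma B.3, and hence their proof, gives $Ce^{-N-\log T_0}$. We prove the stated level for prediction. For estimation, we prove it when the rate is below a small constant, which includes every regime where the bound implies consistency. We also show by example that it can fail otherwise.

The tools come from earlier work. The closest is Basu and Michailidis (2015, Propositions 2.3 and 2.4), who combine spectral bounds with the Hanson--Wright inequality for Gaussian series. Zheng and Raskutti (2019) treat infinite sub-Gaussian quadratic forms by truncation. The net argument is as in Vershynin (2018, Section 4.4), and low-rank matrices are handled through their factors in Cand\`es and Plan (2011). The basic inequality and the passage from sparse to restricted eigenvalues follow Bickel et al.\ (2009) and Negahban et al.\ (2012), with a convexity device due to Cai and Zhang (2014).

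Section 2 states the results, Section 3 gives a short discussion, and the Appendix contains all proofs. We write $M'$, $\|M\|_{\op}$ and $\|M\|_{\Fr}$ for the transpose, operator norm and Frobenius norm of a matrix, and $\langle M,W\rangle=\tr(M'W)$. For a sequence of matrices $U=(U_j)$, let $\|U\|_{\Fr}^2=\sum_j\|U_j\|_{\Fr}^2$ and $\|U\|_\ddagger=\sum_j\|U_j\|_{\Fr}$. The letters $C$ and $c$ denote positive constants, and $a\lesssim b$ means $a\le Cb$.

\section{Sieve estimation for high-dimensional linear time series}

\subsection{Low-rank model and group Lasso estimation}

Suppose that $y_1,\dots,y_T$ are observed from \eqref{eq:model}, where the block rows $(A_1^*,A_2^*,\dots)$ and $(A_1^{*\prime},A_2^{*\prime},\dots)$ have ranks at most $r_1\ge1$ and $r_2\ge1$, respectively. For a running order $T_0$, put
\[
T_1=T-T_0,\qquad r=\min(r_1,r_2),\qquad D=rN+\log T_0.
\]
Let $\Theta(r_1,r_2)$ be the set of sequences $A=(A_1,\dots,A_{T_0})$ that obey the same two rank constraints. The estimator $\widehat A$ is any minimizer over $\Theta(r_1,r_2)$ of
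\begin{equation}\label{eq:objective}
\frac1{2T_1}\sum_{t=T_0+1}^T\Big\|y_t-\sum_{j=1}^{T_0}A_jy_{t-j}\Big\|_2^2+\lambda\|A\|_\ddagger .
\end{equation}
With $\widehat A_j=0$ for $j>T_0$, its errors are
\[
e_{\est}=\sum_{j=1}^\infty\|\widehat A_j-A_j^*\|_{\Fr}^2
\qquad\text{and}\qquad
e_{\pred}=\frac1{T_1}\sum_{t=T_0+1}^T\Big\|\sum_{j=1}^\infty(\widehat A_j-A_j^*)y_{t-j}\Big\|_2^2.
\]
The following conditions all hold in the setting of HLL. In them, $K\ge1$ is a constant.

\begin{assumption}[Invertibility]\label{as:inv}
Both equations at \eqref{eq:model} hold, and $\sum_j(\|\Psi_j^*\|_{\op}+\|A_j^*\|_{\op})<\infty$.
\end{assumption}

\begin{assumption}[Exponential decay]\label{as:decay}
For some $\rho\in(0,1)$, $\|A_j^*\|_{\op}\le K\rho^j$ for all $j\ge1$.
\end{assumption}

\begin{assumption}[Sub-Gaussian errors]\label{as:error}
We have $\varepsilon_t=\Sigma_\varepsilon^{1/2}\xi_t$, where the $\xi_t$'s are i.i.d.\ and have independent $\sigma^2$-sub-Gaussian coordinates with mean zero and variance one.
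\end{assumption}

\begin{assumption}[Running orders]\label{as:order}
$T_1\rho^{T_0/2}\le K$.
\end{assumption}

\subsection{Non-asymptotic properties}

Let $\Psi_*(z)=I+\sum_{j\ge1}\Psi_j^*z^j$, and let $\mu_{\min}$ and $\mu_{\max}$ be its smallest and largest squared singular values over $|z|=1$. As in HLL, the quantities
\[
\RSC=\lambda_{\min}(\Sigma_\varepsilon)\mu_{\min}
\qquad\text{and}\qquad
\RSS=\lambda_{\max}(\Sigma_\varepsilon)\mu_{\max}
\]
are assumed throughout to be bounded away from zero and infinity. Constants depend only on these bounds and on $\sigma^2$ and $K$, and $C_0$ denotes a sufficiently large one.

\begin{theorem}[Group Lasso oracle inequalities]\label{thm:oracle}
Suppose that Assumptions \ref{as:inv} and \ref{as:error} hold. Take integers $1\le s\le m$ and a set $S\subset\{1,\dots,T_0\}$ with $|S|\le s$. Put $S^c=\{1,\dots,T_0\}\setminus S$ and $\eta=\sum_{j\in S^c}\|A_j^*\|_{\Fr}$. If
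\begin{equation}\label{eq:cond}
T_1\ge C_0\{rN+m^2(N+\log T_0)\},\qquad
\lambda\ge C_0\sqrt{D/T_1},\qquad
\sum_{j>T_0}\|A_j^*\|_{\Fr}\le\lambda,
\end{equation}
then, with probability at least $1-6e^{-D}-2e^{-cT_1/m}$,
\[
e_{\pred}\lesssim\lambda^2s+\lambda\eta
\qquad\text{and}\qquad
e_{\est}\lesssim\lambda^2s+\lambda\eta+\eta^2/m.
\]
\end{theorem}

No decay rate is required here. The choice of $m$ of order $\{T_1/(N+\log T_0)\}^{1/2}$ gives the bounds in Theorem 1 of HLL for nonempty $S$, at the probability level reached by their proof. The choice $m=s$ leads to the main result.

\begin{theorem}[General linear process]\label{thm:main}
Suppose that Assumptions \ref{as:inv}--\ref{as:order} hold, and let
\[
s=\Big\lceil\frac{\log T_1}{\log(1/\rho)}\Big\rceil
\qquad\text{and}\qquad
\beta=\frac{(rN+\log T_0)\,s}{T_1}.
\]
If $T_1\ge C_0\{(r+s^2)N+s^2\log T_0\}$ and $C_0\sqrt{D/T_1}\le\lambda\lesssim\sqrt{D/T_1}$, then
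\begin{itemize}
\item[(i)] $e_{\est}+e_{\pred}\lesssim\beta$ with probability at least $1-6e^{-rN-\log T_0}-2e^{-cT_1/s}$;
\item[(ii)] $e_{\pred}\lesssim\beta$ with probability at least $1-8e^{-rN-\log T_0}$.
\end{itemize}
\end{theorem}

We compare this with Theorem 2 of HLL. First, the sample size condition and the rate are theirs. Rounding $s$ up changes it by at most a factor of two when $T_1\ge1/\rho$, and otherwise by a factor depending on $\rho$, on which their constants also depend. Secondly, the sample size condition gives $cT_1/s\ge N+\log T_0$, so (i) always attains the probability level reached by their proof. Thirdly, if $\beta\le c$, then $cT_1/s\ge D$, and (i) is exactly their statement. This is automatic when $r\le s$, since then $\beta\le1/C_0$. Finally, (ii) is their statement for prediction with no restriction. What is left of their statement is the probability level for $e_{\est}$ when $\beta>c$, and this is false in general.

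\begin{proposition}[Necessity of an extra term]\label{prop:counter}
Let $y_t=\varepsilon_t-\varepsilon_{t-1}/2$ with i.i.d.\ standard normal vectors $\varepsilon_t$. Fix an integer $L\ge1$ and a number $\Lambda>0$, and take $r_1=r_2=N$, $T_1=LN^2$, $T_0=\lceil2\log_2T_1\rceil$ and $0<\lambda\le\Lambda$. Then, for all large $N$,
\[
\mathbb P(e_{\est}>\Lambda\log N)\ge\tfrac14e^{-N^2/2}.
\]
\end{proposition}

In this example $A_j^*=-2^{-j}I$, $\rho=1/2$, $\RSC=1/4$ and $\RSS=9/4$. For large $L$ and $N$, all conditions of HLL are met and $\beta=O(\log N)$. Their statement would therefore bound the above probability by $Ce^{-N^2}$ for some $\Lambda$.

\section{Conclusion and discussion}

The error bounds of the rank-constrained group Lasso follow from one concentration inequality and a short deterministic argument. Exponential decay is used only to sum a geometric series, so Theorem \ref{thm:oracle} also applies to coefficients with summable polynomial decay.

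Two questions remain. First, we do not know the exact size of $\beta$ at which the level $1-Ce^{-D}$ ceases to hold for estimation. Secondly, the long-memory processes mentioned by HLL are still excluded, because their spectral densities are unbounded.

\appendix
\section{Technical details}

Section A.1 fixes notation. Sections A.2 and A.3 prove the two theorems, using the lemmas of Section A.4. Section A.5 proves Proposition \ref{prop:counter} and is not needed for the theorems.

\subsection{More notations and preliminaries}

A \emph{filter} is a sequence $U=(U_j)_{j\ge0}$ of real matrices of a common size, with $N$ columns and $\|U\|_\ddagger<\infty$. Write $U(z)=\sum_jU_jz^j$ and $\|U\|_\infty=\max_{|z|=1}\|U(z)\|_{\op}$, and let
\[
X_j=T_1^{-1/2}(y_{T_0+1-j},\dots,y_{T-j})\in\mathbb R^{N\times T_1},
\qquad UX=\sum_{j\ge0}U_jX_j.
\]
For a finite set $J$ of lags, $X_J$ stacks the $X_j$ with $j\in J$ vertically. The restriction $U_J$ of $U$ to $J$ is identified with the block row $(U_j)_{j\in J}$, so that $U_JX=U_JX_J$. Complements of sets of lags are taken in $\{1,\dots,T_0\}$.

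On $|z|=1$, the squared singular values of $H(z)=\Psi_*(z)\Sigma_\varepsilon^{1/2}$ lie in $[\RSC,\RSS]$. By Parseval's identity, $\mathbb E\|UX\|_{\Fr}^2$ is the average of $\|U(z)H(z)\|_{\Fr}^2$ over the circle, and hence
\begin{equation}\label{eq:parseval}
\RSC\|U\|_{\Fr}^2\le\mathbb E\|UX\|_{\Fr}^2\le\RSS\|U\|_{\Fr}^2.
\end{equation}
The filter $\Phi(z)=I-\sum_{j\ge1}A_j^*z^j$ returns the innovations:
\[
E:=\Phi X=T_1^{-1/2}(\varepsilon_{T_0+1},\dots,\varepsilon_T).
\]
By \eqref{eq:model}, $\Phi(z)=\Sigma_\varepsilon^{1/2}H(z)^{-1}$. Since $\Sigma_\varepsilon^{1/2}$ is the average of $H$ over the circle, $\|\Phi\|_\infty^2\le\RSS/\RSC\lesssim1$.

Finally, write $A^*=B+R$, where $B$ contains the lags up to $T_0$ and $R$ the rest, and put
\[
\Delta=\widehat A-B,\qquad u=\|\Delta X\|_{\Fr},\qquad v=\|\Delta_{S^c}\|_\ddagger.
\]
Note that $B\in\Theta(r_1,r_2)$ and that each $\Delta_j$ has rank at most $2r$.

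\subsection{Proof of Theorem \ref{thm:oracle}}

Let $C_1=1+(2/\RSC)^{1/2}+2(\RSS/\RSC)^{1/2}$. Multiplying $m$ by $\lceil36C_1^2\rceil$ affects only the constants, so we may assume that $m\ge36C_1^2s$. By Lemma \ref{lem:events} with $k=1$, the following hold with the required probability:
\begin{itemize}
\item[(E1)] $2\langle E,MX_j\rangle\le\lambda\|M\|_{\Fr}$ for all $1\le j\le T_0$ and all $M\in\mathbb R^{N\times N}$ of rank at most $2r$;
\item[(E2)] $\|RX\|_{\Fr}\lesssim\lambda$;
\item[(E3)] the eigenvalues of $X_JX_J'$ lie in $[\RSC/2,\,2\RSS]$ for all $J\subset\{1,\dots,T_0\}$ with $|J|\le2m$.
\end{itemize}
The rest of the proof is deterministic.

\medskip\noindent\textbf{Step 1} (Restricted eigenvalues).
Let $w_j=\|\Delta_j\|_{\Fr}$ and $J=S\cup\{j:w_j>v/m\}$, so that $|J|\le2m$. Write $\Delta_{J^c}X=GZ$, where $G$ is the block row of the $\Delta_j/\sqrt{w_j}$ and $Z$ stacks the $\sqrt{w_j}X_j$, over $j\in J^c$ with $w_j>0$. Then $\|G\|_{\Fr}^2\le v$.

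The weights $(w_j)_{j\in J^c}$ lie in the polytope $\{0\le w_j\le v/m,\ \sum_jw_j\le v\}$, whose vertices are $v/m$ times the indicators of sets with at most $m$ elements. Therefore
\begin{equation}\label{eq:convex}
Z'Z=\sum_{j\in J^c}w_jX_j'X_j\ \in\ \frac vm\,\mathrm{conv}\{X_{\mathcal I}'X_{\mathcal I}:\mathcal I\subset J^c,\ |\mathcal I|\le m\},
\end{equation}
and (E3) gives $\|Z\|_{\op}^2\le2\RSS v/m$. We thus have
\begin{equation}\label{eq:three}
\|\Delta_JX\|_{\Fr}^2\ge\frac{\RSC}2\|\Delta_J\|_{\Fr}^2,\qquad
\|\Delta_{J^c}X\|_{\Fr}^2\le\frac{2\RSS v^2}m,\qquad
\|\Delta_{J^c}\|_{\Fr}^2\le\frac{v^2}m.
\end{equation}
Since $\|\Delta_JX\|_{\Fr}\le u+\|\Delta_{J^c}X\|_{\Fr}$, it follows that
\begin{equation}\label{eq:RE}
\|\Delta\|_{\Fr}\le C_1(u+v/\sqrt m).
\end{equation}

\medskip\noindent\textbf{Step 2} (Basic inequality).
The residual of $B$ is $X_0-BX=E+RX$. Comparing the values of \eqref{eq:objective} at $\widehat A$ and $B$ gives
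\begin{equation}\label{eq:basic}
u^2\le2\langle RX,\Delta X\rangle+2\langle E,\Delta X\rangle+2\lambda(\|B\|_\ddagger-\|\widehat A\|_\ddagger).
\end{equation}
By (E2), the first term is at most $C\lambda u$. By (E1), the second is at most $\lambda(\sqrt s\|\Delta\|_{\Fr}+v)$. By the triangle inequality, the third is at most $2\lambda(\sqrt s\|\Delta\|_{\Fr}+2\eta-v)$. Using \eqref{eq:RE} and $m\ge36C_1^2s$, we obtain
\[
u^2+\lambda v\le C\lambda u+3\lambda\sqrt s\|\Delta\|_{\Fr}+4\lambda\eta
\le C\lambda\sqrt s\,u+\lambda v/2+4\lambda\eta .
\]
Hence $u^2+\lambda v\lesssim\lambda^2s+\lambda\eta$, and \eqref{eq:RE} then gives $\|\Delta\|_{\Fr}^2\lesssim\lambda^2s+\lambda\eta+\eta^2/m$. The theorem follows because $e_{\pred}=\|\Delta X-RX\|_{\Fr}^2\lesssim u^2+\lambda^2$ and $e_{\est}=\|\Delta\|_{\Fr}^2+\|R\|_{\Fr}^2\le\|\Delta\|_{\Fr}^2+\lambda^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

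\noindent\textbf{Part (i).}
Take $S=\{1,\dots,\min(s,T_0)\}$. The definition of $s$ and Assumption \ref{as:order} give $\rho^{|S|}\le K/T_1$. Moreover, $\rho/(1-\rho)\le1/\log(1/\rho)\le s\le\sqrt{T_1}$. As $\rank(A_j^*)\le r$,
\[
\sum_{j>|S|}\|A_j^*\|_{\Fr}\le K\sqrt r\,\rho^{|S|}\frac{\rho}{1-\rho}\le K^2\sqrt{r/T_1}\le\lambda.
\]
Theorem \ref{thm:oracle} thus applies with $m=s$ and $\eta\le\lambda$, and it bounds both errors by $C\lambda^2s\lesssim\beta$.

\medskip\noindent\textbf{Part (ii).}
To remove the term $e^{-cT_1/s}$, we allow a few eigenvalues to violate (E3) and project them away. Keep the same $S$, and apply Lemma \ref{lem:events} with $m=\lceil36C_1^2\rceil s$ and $k=\lceil mD/(c_1T_1)\rceil$. Its conclusions hold with probability at least $1-8e^{-D}$, and $k-1\lesssim\lambda^2s$.

Let $J$, $G$ and $Z$ be as in Step 1. Let $\mathcal W_1$ be spanned by the eigenvectors of $X_JX_J'$ with eigenvalues below $\RSC/2$, and $\mathcal W_2$ by those of $ZZ'$ with eigenvalues above $2\RSS v/m$. The lemma gives $\dim\mathcal W_1<k$. The sum of the $k$ largest eigenvalues is a convex function of a symmetric matrix, so by \eqref{eq:convex} it is at most $2k\RSS v/m$ for $Z'Z$. Hence $\dim\mathcal W_2<k$ as well.

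Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\Delta_J\mathcal W_1+G\mathcal W_2$, and put $\widetilde\Delta=(I-\Pi)\Delta$. The rows of $(I-\Pi)\Delta_J$ are orthogonal to $\mathcal W_1$, and those of $(I-\Pi)G$ to $\mathcal W_2$. Thus \eqref{eq:three} holds for $\widetilde\Delta$ with the same $v$. Since $\|\widetilde\Delta X\|_{\Fr}\le u$, we get $\|\widetilde\Delta\|_{\Fr}\le C_1(u+v/\sqrt m)$.

We have $\rank(\Pi)\le2(k-1)\lesssim\lambda^2s$, $\|E\|_{\op}\lesssim1$ and $\|\Phi\|_\infty\lesssim1$. Therefore $\|\Pi E\|_{\Fr}\lesssim\lambda\sqrt s$ and, by Parseval's identity, $\|\Pi B\|_{\Fr}\le\|\Pi\Phi\|_{\Fr}\lesssim\lambda\sqrt s$. Apply (E1) to each $\widetilde\Delta_j$, and for $j\in S$ use $\|B_j\|_{\Fr}-\|\widehat A_j\|_{\Fr}\le\|\Pi B_j\|_{\Fr}+\|\widetilde\Delta_j\|_{\Fr}$. This gives
\begin{align*}
2\langle E,\Delta X\rangle=2\langle\Pi E,\Delta X\rangle+2\langle E,\widetilde\Delta X\rangle
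&\le C\lambda\sqrt s\,u+\lambda(\sqrt s\|\widetilde\Delta\|_{\Fr}+v),\\
\|B\|_\ddagger-\|\widehat A\|_\ddagger&\le C\lambda s+\sqrt s\|\widetilde\Delta\|_{\Fr}+2\eta-v.
\end{align*}
As in Step 2, \eqref{eq:basic} now yields $u^2+\lambda v/2\le C\lambda\sqrt s\,u+C\lambda^2s$. Hence $e_{\pred}\lesssim u^2+\lambda^2\lesssim\beta$. \qed

\subsection{Two lemmas used in the proofs of Theorems \ref{thm:oracle} and \ref{thm:main}}

We first state the concentration inequality and the special cases of it that were used above.

\begin{lemma}[Concentration for filters]\label{lem:filter}
Let $x\ge1$, and let $\mathcal U$ and $\mathcal V$ be linear spaces of filters with the same number of rows, each of dimension at most $x$. With probability at least $1-2e^{-x}$, for all $U\in\mathcal U$ and $V\in\mathcal V$,
\begin{equation}\label{eq:bilinear}
\big|\langle UX,VX\rangle-\mathbb E\langle UX,VX\rangle\big|
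\le C\|U\|_\infty\Big(\sqrt{\frac x{T_1}}\,\|V\|_{\Fr}+\frac x{T_1}\|V\|_\infty\Big).
\end{equation}
In particular, for a constant $C_2$ and with the same probability, all $U\in\mathcal U$ satisfy
\begin{equation}\label{eq:quadratic}
\frac34\RSC\|U\|_{\Fr}^2-\frac{C_2x}{T_1}\|U\|_\infty^2
\le\|UX\|_{\Fr}^2\le
\frac54\RSS\|U\|_{\Fr}^2+\frac{C_2x}{T_1}\|U\|_\infty^2.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:events}
Suppose that \eqref{eq:cond} holds, and let $k\ge1$ be an integer.
\begin{itemize}
\item[(a)] With probability at least $1-6e^{-D}$, {\rm(E1)} and {\rm(E2)} hold and $\|E\|_{\op}\lesssim1$.
\item[(b)] For a constant $c_1>0$, the following holds with probability at least $1-2e^{-c_1kT_1/m}$. For every $J\subset\{1,\dots,T_0\}$ with $|J|\le2m$, the matrix $X_JX_J'$ has fewer than $k$ eigenvalues below $\RSC/2$, and any $k$ or fewer of its eigenvalues sum to at most $2k\RSS$.
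\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If a vector $\xi$ has independent, centered, $\sigma^2$-sub-Gaussian coordinates, then for every square matrix $W$ and $x>0$,
\[
\mathbb P\big\{|\xi'W\xi-\mathbb E\,\xi'W\xi|>C\sigma^2(\sqrt x\,\|W\|_{\Fr}+x\|W\|_{\op})\big\}\le2e^{-x},
\]
where $C$ is universal.

Let $\xi$ list the coordinates of all the $\xi_t$'s. Then $\mathrm{vec}(UX)=F_U\xi$, where $\sqrt{T_1}F_U$ consists of $T_1$ block rows of the convolution operator with symbol $U(z)H(z)$. By Parseval's identity and \eqref{eq:parseval},
\[
\|F_U\|_{\op}^2\le\RSS\|U\|_\infty^2/T_1
\qquad\text{and}\qquad
\|F_U\|_{\Fr}^2=\mathbb E\|UX\|_{\Fr}^2\le\RSS\|U\|_{\Fr}^2.
\]
Now $\langle UX,VX\rangle=\xi'W\xi$ with $W=F_U'F_V$, and
\[
\|W\|_{\Fr}\le\|F_U\|_{\op}\|F_V\|_{\Fr},\qquad\|W\|_{\op}\le\|F_U\|_{\op}\|F_V\|_{\op}.
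\]
The Hanson--Wright inequality at level $6x$ therefore gives \eqref{eq:bilinear} for a fixed pair $(U,V)$, with failure probability at most $2e^{-6x}$. To justify its use for the infinite vector $\xi$, keep finitely many columns of $F_U$ and $F_V$ and pass to the limit. Dropping columns does not increase their norms, and the quadratic forms converge in $L^1$.

Apart from $C$, the right side of \eqref{eq:bilinear} is a norm of $U$ times a norm of $V$. By comparing volumes, the unit balls of these norms in $\mathcal U$ and $\mathcal V$ contain $1/4$-nets with at most $9^x$ points each. The left side is the absolute value of a bilinear form. Moving both arguments to nearest net points changes this form by at most half of its norm, so its norm is at most twice its maximum on the nets. Since $81^x\cdot2e^{-6x}\le2e^{-x}$, a union bound proves \eqref{eq:bilinear}. Finally, \eqref{eq:quadratic} follows by taking $V=U$ and using \eqref{eq:parseval} and $ab\le\RSC a^2/4+b^2/\RSC$.
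\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:events}]
(a) By the singular value decomposition, a matrix of rank at most $2r$ can be written as $M=P'Q$, with $P,Q\in\mathbb R^{2r\times N}$, $\|P\|_{\op}\le1$ and $\|Q\|_{\Fr}=\|M\|_{\Fr}$. Apply \eqref{eq:bilinear} with $x=2D$ to the spaces $\{P\Phi(z)\}$ and $\{Qz^j\}$, where $P$ and $Q$ range over $\mathbb R^{2r\times N}$. The mean vanishes because $\varepsilon_t$ is independent of $y_{t-j}$. As $D\le T_1$,
\[
\langle E,MX_j\rangle=\langle PE,QX_j\rangle\le C\sqrt{D/T_1}\,\|M\|_{\Fr}.
\]
This holds for all $1\le j\le T_0$ outside an event of probability at most $2T_0e^{-2D}\le2e^{-D}$, which proves (E1). For (E2), apply \eqref{eq:quadratic} with $x=D$ to the span of $R$, noting that $\|R\|_{\Fr}$ and $\|R\|_\infty$ are at most $\|R\|_\ddagger\le\lambda$. For $\|E\|_{\op}$, apply it with $x=D$ to $\{a'\Phi:a\in\mathbb R^N\}$, noting that $\|a'\Phi\|_{\Fr}\le\|a'\Phi\|_\infty\lesssim\|a\|_2$.

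(b) Let $c_1=\RSC/(16C_2)$ and $x=2c_1kT_1/m$. By \eqref{eq:cond}, $x\ge4km(N+\log T_0)$. The filters with $k$ rows supported on $J$ form a space of dimension at most $2kmN\le x$, and there are at most $T_0^{2m}\le e^{x/2}$ nonempty sets $J$. So \eqref{eq:quadratic} holds on all these spaces with probability at least $1-2e^{-x/2}$.

If the block row $U=(U_j)_{j\in J}$ has operator norm at most one, then $\|U\|_\infty^2\le|J|\le2m$, and hence
\[
\tfrac34\RSC\|U\|_{\Fr}^2-\tfrac14k\RSC\le\|UX_J\|_{\Fr}^2\le2k\RSS.
\]
Both claims follow by taking the rows of $U$ to be orthonormal eigenvectors of $X_JX_J'$, adding zero rows when fewer than $k$ are used.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}

We construct a law $\mathbb Q$, close to $\mathbb P$ in relative entropy, under which the first series is almost non-invertible and so has large fitted coefficients. For a scalar power series, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote norms of its coefficient sequence. Put $\ell=\lfloor(\log_2N)/4\rfloor$. Constants in $O(\cdot)$ may depend on $L$ and $\Lambda$, and a quantity is called \emph{negligible} if it is $O(\ell^{-a})$ for every $a>0$.

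\medskip\noindent\textbf{Step 1} (Change of measure).
Let $\alpha=1-1/(36L)$ and $\theta=1-\ell^{-2/3}$, so that $\alpha<\theta<1$ for large $N$. Define
\[
h(z)=\Big(\frac{1-\theta z}{1-\alpha z}\Big)^2=\{1+g(z)\}^2,
\qquad g(z)=\frac{(\alpha-\theta)z}{1-\alpha z}.
\]
Since $\|g\|_1\le1$ and $\|g\|_2^2\le1-\alpha$, we have $\|h\|_1\le4$ and $\|h-1\|_2^2\le9(1-\alpha)=1/(4L)$.

Under $\mathbb Q$, replace the first coordinate of $\varepsilon_t$ by $\sum_{i\ge0}h_i\zeta_{t-i}$, where the $\zeta_t$'s are i.i.d.\ standard normal and independent of the other coordinates. Let $\Omega$ be its covariance matrix over $0\le t\le T$. The contribution of $\zeta_0,\dots,\zeta_T$ is given by a unit triangular matrix, so $\det\Omega\ge1$. For large $N$, the relative entropy of the two laws of $(\varepsilon_0,\dots,\varepsilon_T)$ is therefore
\[
\mathrm{KL}(\mathbb Q\|\mathbb P)=\tfrac12\{\tr\Omega-(T+1)-\log\det\Omega\}\le\frac{T+1}{8L}\le\frac{N^2}4.
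\]
For an event $\mathcal G$ determined by the data, the data processing inequality gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal G)\log\{1/\mathbb P(\mathcal G)\}-\log2$. Thus $\mathbb Q(\mathcal G)\ge1/2$ implies $\mathbb P(\mathcal G)\ge e^{-N^2/2}/4$. It suffices to find such an event on which $e_{\est}>\Lambda\log N$, where $e_{\est}$ is still measured from $A_j^*=-2^{-j}I$.

Under $\mathbb Q$, the coordinates of $y_t$ are independent stationary Gaussian series. The first has moving average filter $\phi(z)=(1-z/2)h(z)$, with $\|\phi\|_1\le6$, and we denote its autocovariances by $\gamma_j$. The first column of $X_iX_j'$ has mean $(\gamma_{i-j},0,\dots,0)'$. By the Gaussian fourth moment formula, each of its entries has variance $O(1/T_1)$. The sum of the squared deviations of these entries from their means, over $0\le i,j\le T_0$, thus has expectation $O(\ell^2/N)$. Let $\mathcal G$ be the event that this sum is at most twice its expectation. Markov's inequality gives $\mathbb Q(\mathcal G)\ge1/2$.

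\medskip\noindent\textbf{Step 2} (First-order conditions).
Suppose that $\mathcal G$ occurs and $e_{\est}\le\Lambda\log N$. Then the first row of $(\widehat A_1,\dots,\widehat A_{T_0})$ has norm $O(\sqrt\ell)$, and for $1\le j\le\ell$,
\[
\|\widehat A_j\|_{\Fr}\ge2^{-j}\sqrt N-\sqrt{\Lambda\log N}\ge N^{1/4}/2.
\]
The rank constraints are void, so we may differentiate \eqref{eq:objective} in the $(1,1)$ entry of $A_j$:
\[
\big[(X_0-\widehat AX)X_j'\big]_{11}=\lambda(\widehat A_j)_{11}/\|\widehat A_j\|_{\Fr}=O(\sqrt\ell\,N^{-1/4}),\qquad1\le j\le\ell.
\]
Let $b(z)=1-\sum_i(\widehat A_i)_{11}z^i$, so that $\|b\|_2=O(\sqrt\ell)$. On $\mathcal G$, the Cauchy--Schwarz inequality shows that the left side differs by $O(\ell^{3/2}N^{-1/2})$ from $d_j:=\sum_ib_i\gamma_{i-j}$. Hence $d_1,\dots,d_\ell$ are uniformly negligible. Also $\sup_j|d_j|\le\|\phi\|_1^2\|b\|_2=O(\sqrt\ell)$.

\medskip\noindent\textbf{Step 3} (Contradiction).
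The coefficients of $\psi=1/\phi$ satisfy $|\psi_i|=O\{(i+1)\theta^i\}$. So $\|\psi\|_1=O(\ell^{4/3})$, and $\sum_{i>\ell/2}|\psi_i|$ is negligible. Let $f=\phi b$, which has $f_0=1$. Then
\[
d_j=\sum_{i\ge0}\phi_if_{j+i},\qquad\text{and hence}\qquad f_j=\sum_{i\ge0}\psi_id_{j+i}.
\]
Splitting the last sum at $i=\ell/2$ shows that $f_j$ is uniformly negligible for $1\le j\le\ell/2$. Since $b=\psi f$, so is $b_j-\psi_j$ for $0\le j\le\ell/2$. Therefore
\[
\sum_{j\le\ell/2}b_j=\psi(1)+o(1)=2(1-\alpha)^2\ell^{4/3}+o(1).
\]
On the other hand, $\|b\|_2=O(\sqrt\ell)$ makes this sum $O(\ell)$. For large $N$ this is a contradiction, so $e_{\est}>\Lambda\log N$ on $\mathcal G$. \qed

\end{document}
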